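# On the convergence of midpoint continuation and Runge–Kutta methods for most step sizes under mild differentiability conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A step of the Midpoint method for $F(x)=0$ can be subdivided into $N$ continuation steps that use a single value of $F$. Let $F$ be defined on a ball of a Hilbert space, with a Lipschitz derivative and a Kantorovich parameter below $1/2$. We prove that the error, averaged over $M<N\le 2M$, is $O(M^{-3/2})$, whereas the classical bound is $O(1/N)$. More generally, in Hilbert spaces every Runge–Kutta method of order $p$ with abscissae in $[0,1]$ has average order $s+1/2$ for vector fields of Hölder smoothness $s$, $1\le s\le p-1/2$. This is the optimal order of randomized algorithms. For midpoint continuation in a Banach space, a uniform gain of order holds exactly when the space does not contain $\ell_1^n$ uniformly. In $\mathbb R^d$, when $F'$ is $\alpha$-Hölder with a small constant, averaging uniformly improves the order $\alpha$ if $\alpha>1-1/d$ and does not if $\alpha<1-1/d$.

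*AMS classification:* 65J15; 65H20; 65L06; 65L70

*Keywords:* Midpoint method; Nonlinear equations in Banach spaces; Continuation; Runge–Kutta methods; Random step size

## 1. Introduction

We ask what the Midpoint method gains over Newton's method when the operator is no smoother than Kantorovich's theorem requires. Let $X,Y$ be real Banach spaces, $\Omega\subseteq X$ open and convex, and $F:\Omega\to Y$ Fréchet differentiable. The method is

$$z_n=x_n-\tfrac12F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-F'(z_n)^{-1}F(x_n).\tag{1}$$

Chen and Argyros [5] studied this third-order process for bounded and Lipschitz $F''$; see also [2]. Ezquerro, Hernández and Salanova [9] showed that the condition

$$\|F'(x)-F'(y)\|\le K\|x-y\|,\qquad x,y\in\Omega,\tag{2}$$

suffices for convergence when the Kantorovich parameter is below $0.3101\ldots$. The order they obtain is two, the same as Newton's.

We show that an advantage in order reappears under (2) when the step is subdivided. The curve given by $F(x(t))=(1-t)F(x_0)$ solves Davidenko's problem [7,19]

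$$x'=f(x),\quad x(0)=x_0,\qquad f(x)=-F'(x)^{-1}F(x_0),\tag{3}$$

and ends at a solution $x^*=x(1)$. A Newton step is Euler's rule for (3) with step size $1$, and a step of (1) is Runge's midpoint rule. With step size $h$ we obtain the *midpoint continuation*

$$z_n=x_n-\tfrac h2F'(x_n)^{-1}F(x_0),\qquad x_{n+1}=x_n-hF'(z_n)^{-1}F(x_0).\tag{4}$$

We write $x_n^h$ for these points and $\bar x_N=x_N^{1/N}$. Under (2) the field $f$ is merely Lipschitz, and the classical estimate is $\bar x_N-x^*=O(1/N)$, as for Euler's rule. Our results are as follows.

* If $X$ is a Hilbert space and Kantorovich's conditions hold with parameter below $1/2$, the mean of $\|\bar x_N-x^*\|$ over $M<N\le2M$ is $O(M^{-3/2})$ (Theorem 2.4).
* In Hilbert spaces, every Runge–Kutta method of order $p$ with abscissae in $[0,1]$ gains the same half order for every differential equation of smoothness $s\in[1,p-1/2]$ (Theorem 2.3).
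* In $L^r[0,1]$ the best uniform average order of (4) under these Kantorovich conditions is $1+\min\{1/r,1-1/r\}$. In a general Banach space it exceeds $1$ exactly when $\ell_1^n$ is not contained uniformly (Corollary 4.4).
* If $F'$ is only $\alpha$-Hölder on a ball of $\mathbb R^d$, with a small constant, the threshold for a uniform gain over the order $\alpha$ is $\alpha=1-1/d$ (Theorem 3.1).

For differential equations of smoothness $s$, the best worst-case order of deterministic algorithms is $s$ [15], and that of randomized algorithms is $s+1/2$ [6,13]; see [12] for Banach spaces. The known optimal randomized methods, such as the two-stage method in [18], are specially designed and draw a new random node in each step; a recent implicit randomized scheme is studied in [8]. Theorem 2.3 shows that the classical methods are already optimal in this sense once their constant step size is drawn at random. The choice does not depend on $s$. Independent random steps were used in [1] for a different purpose, the quantification of uncertainty.

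Two ingredients are borrowed. Averaging an aliasing error over a dilation or over the number of nodes is a known idea in numerical integration [16,17]. Measuring local errors by their partial sums is due to Spijker [21].

Our theorems concern integration with a single value of $F$. They do not raise the $R$-order of iteration (1).

We write $B(x,r)$ for the open ball and $q'=q/(q-1)$. The letters $C,c$ denote positive constants that may change from line to line.

## 2. Convergence theorems under Lipschitz conditions

We call $q$ *admissible* for $X$ in either of two cases:

* $X$ is a Hilbert space and $q=2$;
* $2<q<\infty$ and the Fourier transform is bounded from $L^{q'}(\mathbb R;X_{\mathbb C})$ to $L^q(\mathbb R;X_{\mathbb C})$, where $X_{\mathbb C}$ is the complexification of $X$.

For $L^r$ and $\ell^r$ with $1<r<\infty$, the exponent $\max\{r,r'\}$ is admissible [14]. By Bourgain's theorem [4,14], $X$ has an admissible exponent unless it *contains $\ell_1^n$ uniformly*. This means that for each $n$ there are unit vectors $e_1,\dots,e_n$ with

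$$\Big\|\sum\lambda_ie_i\Big\|\ge\tfrac12\sum|\lambda_i|\qquad\text{for all }\lambda\in\mathbb R^n.\tag{5}$$

For a function $\phi\ge0$ and an integer $M\ge1$, put

$$\langle\phi\rangle_M=\frac1M\sum_{N=M+1}^{2M}\phi(N)+\Big(\frac1M\int_M^{2M}\phi(\xi)^q\,d\xi\Big)^{1/q}.$$

For a bounded, strongly measurable $w:[0,1]\to X$, put

$$W(\xi)=\sup_{0\le\tau\le1}\Big\|\int_0^\tau e^{2\pi i\xi t}w(t)\,dt\Big\|,\qquad S_w(\xi)=\sum_{j\ne0}\frac{W(j\xi)}{|j|}.$$

**Lemma 2.1.** *If $q$ is admissible for $X$, then $\langle S_w\rangle_M\le CM^{-1/q}\|w\|_\infty$. The constant depends only on $X$ and $q$, and is absolute if $q=2$.*

**Proof.** We first show that

$$\|W\|_{L^q(\mathbb R)}+\Big(\sum_{n\in\mathbb Z}W(n)^q\Big)^{1/q}\le C\|w\|_\infty.\tag{6}$$

For scalar $w$, the Carleson–Hunt theorem [10, Ch. 6] states that $\|W\|_{L^2(\mathbb R)}\le C\|w\|_{L^2}$. Summing over an orthonormal basis gives the same inequality in Hilbert spaces.

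If $q>2$, write $[0,\tau)$ as a disjoint union of dyadic intervals $U$, at most one of each length. Then

$$W(\xi)\le\sum_{l\ge0}\Big(\sum_{|U|=2^{-l}}\Big\|\int_Ue^{2\pi i\xi t}w(t)\,dt\Big\|^q\Big)^{1/q}.$$

The $l$th term has $L^q$ norm at most $C2^{l/q-l/q'}\|w\|_\infty$, which is summable.

Next, let $W_1$ be the function $W$ associated with $tw(t)$. Differentiation in $\xi$ gives $W(n)\le\int_n^{n+1}(W+2\pi W_1)\,d\xi$. This completes the proof of (6).

Minkowski's inequality now gives $\|S_w\|_{L^q}\le\sum_{j\ne0}|j|^{-1-1/q}\|W\|_{L^q}$, which bounds the integral in $\langle S_w\rangle_M$.

To bound the sum, let $\nu(n)$ be the number of divisors of $n$ in $(M,2M]$. Then

$$\sum_{N=M+1}^{2M}S_w(N)\le\sum_{n>M}\big(W(n)+W(-n)\big)\frac{2M\nu(n)}n.\tag{7}$$

For given $j\le j'$, the equation $jN=j'N'$ has at most $2M\gcd(j,j')/j'$ solutions with $1\le N\le 2M$. Moreover, $\sum_{j\le j'}\gcd(j,j')/j'$ is at most the number of divisors of $j'$. Hence, for integers $J\ge1$,

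$$\sum_{n\le JM}\nu(n)^{q'}\le\sum_{n\le JM}\nu(n)^2\le4MJ(1+\ln J).$$

Splitting into the ranges $JM/2<n\le JM$, $J=2,4,8,\dots$, we obtain

$$\sum_{n>M}\Big(\frac{2M\nu(n)}n\Big)^{q'}\le CM\sum_JJ^{1-q'}(1+\ln J)\le CM.$$

By Hölder's inequality and (6), the right side of (7) is at most $CM^{1/q'}\|w\|_\infty$. □

Let $\kappa$ be a $1$-periodic function of bounded variation and mean zero. Its Fourier coefficients are $O(1/|j|)$, and its Fourier series converges in $L^2$. Termwise integration therefore gives

$$\Big\|\int_0^\tau\kappa(\xi t)w(t)\,dt\Big\|\le C_\kappa S_w(\xi),\qquad 0\le\tau\le1,\ \xi>0.\tag{8}$$

We now consider an arbitrary field $f$ and a Runge–Kutta method

$$Y_i=y+h\sum_ja_{ij}f(Y_j),\qquad\Phi_h(y)=y+h\sum_ib_if(Y_i).$$

If the method is implicit, its stages are those given near $y$ by the contraction principle. We assume:

(r₁) $x:[0,1]\to X$ solves $x'=f(x)$, $x(0)=x_0$.

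(r₂) $s=m+\alpha\ge1$, where $m\ge0$ is an integer and $0<\alpha\le1$. On each ball $B(x(t),r_0)$, the maps $f,\dots,f^{(m)}$ are bounded by $A$, and $f^{(m)}$ is $\alpha$-Hölder with constant $A$.

(r₃) The method has classical order $p>s$, and $c_i=\sum_ja_{ij}\in[0,1]$.

Thus $s=1$ means that $f$ is bounded and Lipschitz near the solution. Nonautonomous equations are covered by adjoining $t$ to the unknowns.

Let $x_{n+1}=\Phi_h(x_n)$. Between grid points we take one shorter step, so the uniform error is

$$E(h)=\sup\big\{\|x(nh+h')-\Phi_{h'}(x_n)\|:\ n\ge0,\ 0\le h'\le h,\ nh+h'\le1\big\}.$$

For a continuous $g:[0,1]\to X$, define

$$Q_hg(t)=\int_t^{t+h}g(u)\,du-h\sum_ib_ig(t+c_ih),\qquad D(h;g)=\max_{nh\le1}\Big\|\sum_{k<n}Q_hg(kh)\Big\|.$$

By the order conditions, $Q_h$ vanishes on polynomials of degree less than $p$. The next lemma shows that the loss of order comes from this quadrature error, up to terms of order $\min\{p,s+1\}$.

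**Lemma 2.2.** *Assume* (r₁)–(r₃). *For $h\le h_0$ the method is well defined and*

$$E(h)\le C\big(D(h;x')+h^{\min\{p,s+1\}}\big)\le Ch.$$

*The constants $h_0,C$ depend only on $A,r_0,s$ and the method.*

**Proof.** Put $g=x'=f\circ x$. By the chain rule, $g,\dots,g^{(m)}$ are bounded and $g^{(m)}$ is $\alpha$-Hölder. Since $m<p$, we have $\|Q_hg\|\le Ch^{s+1}$, and so $D(h;g)\le Ch^s$.

For small $h$, the map $\Phi_h$ is defined on $B(x(t),r_0/2)$, and $\Phi_h-I$ is $Ch$-Lipschitz there. If $Y_i$ are the stages starting at $x(t)$, then

$$x(t+h)-\Phi_h(x(t))=Q_hg(t)+R,\qquad R=h\sum_ib_i\big[f(x(t+c_ih))-f(Y_i)\big].\tag{9}$$

We claim that

$$\|R\|\le Ch^{\min\{p+1,s+2\}}.\tag{10}$$

Let $P$ be the Taylor polynomial of $f$ of degree $m$ at $x(t)$. Denote by $\tilde x,\tilde Y_i,\tilde R$ the solution, stages and remainder obtained with $P$ in place of $f$, starting from $x(t)$ at time $t$.

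For $P$, the local error and the quadrature error are both $O(h^{p+1})$. This is the classical Taylor expansion [11], which holds in any Banach space, and its constants are uniform because the coefficients of $P$ are bounded. Hence $\tilde R=O(h^{p+1})$.

All the points involved lie in a ball of radius $Ch$ about $x(t)$. There $f-P$ is bounded by $Ch^s$ and is $Ch^{s-1}$-Lipschitz. The first of these bounds, inserted in the differential and stage equations, gives

$$x(t+c_ih)-\tilde x(t+c_ih)=O(h^{s+1}),\qquad Y_i-\tilde Y_i=O(h^{s+1}).$$

Both $x(t+c_ih)$ and $Y_i$ equal $x(t)+c_ihf(x(t))+O(h^2)$. By the second bound, the values of $f-P$ at these two points differ by $O(h^{s+1})$. Therefore

$$f(x(t+c_ih))-f(Y_i)=P(\tilde x(t+c_ih))-P(\tilde Y_i)+O(h^{s+1}).$$

Thus $R=\tilde R+O(h^{s+2})$, which proves (10).

Put $\zeta_n=x(nh)-x_n$. As long as $\|\zeta_k\|<r_0/2$ for $k<n$, summation of (9) gives

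$$\|\zeta_n\|\le D(h;g)+Ch^{\min\{p,s+1\}}+Ch\sum_{k<n}\|\zeta_k\|.$$

The discrete Gronwall inequality yields the required bound for $\zeta_n$. This bound is $O(h)$, so the proviso holds by induction when $h$ is small. A final shorter step has local error $O(h^{s+1})$, by (9) and (10). □

We can now prove the main estimate.

**Theorem 2.3.** *Let $q$ be admissible for $X$, and assume* (r₁)–(r₃) *with $1\le s\le p-1/q$. Then, for all integers $M\ge M_0$,*

$$\frac1M\sum_{N=M+1}^{2M}E(1/N)+\Big(\frac1M\int_M^{2M}E(1/\xi)^q\,d\xi\Big)^{1/q}\le CM^{-s-1/q}.\tag{11}$$

*The constants depend only on $A,r_0,s,q,X$ and the method. In a Hilbert space, with $q=2$, the order is $s+1/2$ and the constants do not depend on $X$.*

**Proof.** For $1\le l\le p$, let $\kappa_l$ be the $1$-periodic extension of the Peano kernel

$$\kappa_l(\theta)=\frac{(1-\theta)^l}{l!}-\sum_ib_i\frac{(c_i-\theta)_+^{l-1}}{(l-1)!},\qquad0\le\theta<1.$$

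For a function $v$ of class $C^l$,

$$\sum_{k<n}Q_hv(kh)=h^l\int_0^{nh}\kappa_l(t/h)\,v^{(l)}(t)\,dt.\tag{12}$$

The kernel has bounded variation. Its mean $\bar\kappa_l$ is the quadrature error of $\theta^l/l!$, so it vanishes for $l<p$. Applying (8) to $\kappa_l-\bar\kappa_l$, and then Lemma 2.1, we get

$$\langle D(1/\cdot\,;v)\rangle_M\le CM^{-l-1/q}\|v^{(l)}\|_\infty+C|\bar\kappa_l|M^{-l}\|v^{(l-1)}\|_\infty.\tag{13}$$

Since $p\ge2$, we have $\bar\kappa_1=0$. For $l=1$, (13) extends to all Lipschitz $v$, with the Lipschitz constant in place of $\|v'\|_\infty$. Indeed, such a $v$ is a uniform limit of smooth functions with no larger Lipschitz constant, and $D(h;\cdot)$ is a seminorm bounded by $C\|\cdot\|_\infty$.

Extend $g=x'$ beyond $[0,1]$ by its Taylor polynomials of degree $m$ at the endpoints. Let $g_M$ be its convolution with $M\chi(M\cdot)$, where $\chi$ is smooth, supported in $[-1,1]$, has integral $1$, and has vanishing moments of orders $1,\dots,m$. On $[0,1]$, Taylor's formula gives

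$$\operatorname{Lip}(g-g_M)\le CM^{1-s},\qquad\|g_M^{(m)}\|_\infty\le C,\qquad\|g_M^{(m+1)}\|_\infty\le CM^{m+1-s}.$$

Apply (13) to $g-g_M$ with $l=1$, and to $g_M$ with $l=m+1\le p$. This gives

$$\langle D(1/\cdot\,;g)\rangle_M\le C(M^{-s-1/q}+M^{-p}).$$

Since $\min\{p,s+1\}\ge s+1/q$, Lemma 2.2 completes the proof. □

By Markov's inequality, (11) also describes individual step sizes. For any sequence $\omega_N\to\infty$, we have $E(1/N)\le\omega_NN^{-s-1/q}$ for all $N$ outside a set of density zero.

We return to the equation $F(x)=0$. Suppose that $F'(x_0)$ has a bounded inverse $\Gamma_0$. We use the conditions of [9]:

(c₁) $\|\Gamma_0\|\le\beta$;

(c₂) $\|\Gamma_0F(x_0)\|\le\eta$;

(c₃) $F'$ satisfies (2).

**Theorem 2.4.** *Let $q$ be admissible for $X$. Assume* (c₁)–(c₃), *$0<a_0=K\beta\eta<1/2$ and $B(x_0,1/(K\beta))\subseteq\Omega$. Then* (3) *has a solution on $[0,1]$, and $x^*=x(1)$ solves $F(x)=0$. There are $C,M_0$, depending only on $X,q,a_0$, such that* (4) *is well defined for $h\le1/M_0$ up to time $1$, and*

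$$\frac1M\sum_{N=M+1}^{2M}\|\bar x_N-x^*\|\le C\eta M^{-1-1/q}\qquad(M\ge M_0),\tag{14}$$

$$\Big(\int_0^1\|x_N^{t/N}-x(t)\|^q\,dt\Big)^{1/q}\le C\eta N^{-1-1/q}\qquad(N\ge M_0).\tag{15}$$

*If $X$ is a Hilbert space, both estimates hold with order $3/2$.*

Estimate (15) holds for every $N\ge M_0$. Its average is taken over the right-hand sides of the equations $F(x)=(1-t)F(x_0)$.

**Proof.** Put $\theta(y)=1-K\beta\|y-x_0\|$. Where $\theta>0$, the Banach lemma gives $\|F'(y)^{-1}\|\le\beta/\theta(y)$ and $\|f(y)\|\le\eta/\theta(y)$. From

$$f(y)-f(z)=F'(y)^{-1}\big(F'(z)-F'(y)\big)f(z)$$

we get $\|f(y)-f(z)\|\le a_0\|y-z\|/(\theta(y)\theta(z))$.

The arc length $\ell(t)$ of the local solution of (3) satisfies $(1-K\beta\ell)\ell'\le\eta$. By integration and continuity,

$$\theta(x(t))\ge1-K\beta\ell(t)\ge\sigma:=\sqrt{1-2a_0},\qquad t\le1.$$

Hence the solution exists on $[0,1]$, and differentiation shows that $F(x(t))=(1-t)F(x_0)$.

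In the variable $(y-x_0)/\eta$, conditions (r₁) and (r₂) hold with $s=1$, $r_0=\sigma$ and $A=2/\sigma^2$. The midpoint rule has $p=2$, so (14) follows from Theorem 2.3.

For (15), the integrand is at most $E(t/N)^q$. Substitute $\xi=N/t$ and apply (11) with $M=2^jN$. The integral over $2^{-j-1}\le t\le2^{-j}$ is then at most $C\eta^q2^{-j}(2^jN)^{-q-1}$. Summing over $j\ge0$ gives (15). □

## 3. A convergence theorem under Hölder conditions

Below the Lipschitz class, the Gronwall argument is unavailable. Runs with different values of $N$ can separate, and the operator can act on each of them differently. How far this can go depends on the dimension.

Give $\mathbb R^d=\mathbb R\times\mathbb R^{d-1}$ the Euclidean norm, and put $e=(1,0)$ and $x_0=0$. For $0<\alpha<1$, let $\mathcal F_\alpha$ be the class of $C^1$ maps $F:B(0,2)\to\mathbb R^d$ with

$$F(0)=-e,\qquad F'(0)=I,\qquad\|F'(x)-F'(y)\|\le\tfrac18\|x-y\|^\alpha.$$

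This is the normalized form of the Hölder–Kantorovich condition $K\beta\eta^\alpha\le1/8$.

For $F\in\mathcal F_\alpha$ we have $\|F'-I\|\le1/4$. Hence $F+e$ is injective and, by the contraction principle, has a $4/3$-Lipschitz inverse $\varphi$ on $B(0,3/2)$. The only zero of $F$ is $x^*=\varphi(e)$. The field $f=(F')^{-1}e$ is $\alpha$-Hölder and bounded by $4/3$, so (4) is well defined for $h=1/N$.

Put $y_k=F(x_k)+e$. Since $F'(z_k)(x_{k+1}-x_k)=he$,

$$y_{k+1}-y_k=he+O(h^{1+\alpha}).\tag{16}$$

This gives the standard bound $\|\bar x_N-x^*\|\le\frac43\|y_N-e\|\le CN^{-\alpha}$.

**Theorem 3.1.** *Let $d\ge1$ and $0<\alpha<1$.*

(a) *If $\alpha>1-1/d$, there are $C,\varepsilon_0>0$, depending only on $\alpha$ and $d$, such that*

$$\frac1M\sum_{N=M+1}^{2M}\|\bar x_N-x^*\|\le CM^{-\alpha-\varepsilon_0}\qquad\text{for all }F\in\mathcal F_\alpha,\ M\ge1.$$

(b) *If $\alpha<1-1/d$ and $\varepsilon>0$, then for infinitely many $M$ there is an $F\in\mathcal F_\alpha$, depending on $M$, such that*

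$$\|\bar x_N-x^*\|\ge M^{-\alpha-\varepsilon}\qquad\text{for every }N\text{ with }M<N\le2M.$$

**Proof of (a).** On short intervals, each sequence $(y_k)$ stays close to one of finitely many parallel lines. We apply Lemma 2.1 to all these lines at once. We may assume that $M$ is large.

*Local error.* The map $g=f\circ\varphi$ is the derivative of $\varphi$ in the direction $e$, and it is $\alpha$-Hölder. Put

$$Q(y)=\int_0^hg(y+te)\,dt-hg(y+\tfrac h2e).$$

Then $\|Q(y)\|\le Ch^{1+\alpha}$ and $\|Q(y)-Q(y')\|\le Ch\|y-y'\|^\alpha$. Since $z_k=\varphi(y_k+\frac h2e)+O(h^{1+\alpha})$, we have

$$x_{k+1}-\varphi(y_k+he)=-Q(y_k)+O(h^{1+\alpha+\alpha^2}).$$

Both points on the left are within $Ch$ of $x_k$. Applying $F$ to them gives

$$y_{k+1}-y_k-he=-F'(x_k)Q(y_k)+O(h^{1+\alpha+\alpha^2}).\tag{17}$$

*Intervals and lines.* Fix a small $\varepsilon\in(0,\alpha/2)$, and put

$$\delta=M^{-1-\varepsilon},\qquad T=\delta M^\alpha.$$

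By (16), $\|y_k-khe\|\le C_1M^{-\alpha}$ for $k\le N$. Let $\mathcal J$ be the family of intervals $[jT,(j+1)T)$ contained in $[0,1-C_1M^{-\alpha}]$. Let $\Lambda$ be the set of points of $\delta\mathbb Z^{d-1}$ of norm at most $C_1M^{-\alpha}$. These families do not depend on $N\in(M,2M]$, and

$$|\mathcal J|\le T^{-1},\qquad|\Lambda|\le CT^{1-d}.$$

For $v\in\Lambda$, let $g_v(t)=\delta^{-1}\int_t^{t+\delta}g(u,v)\,du$. Then $\|g_v(t)-g(t,v)\|\le C\delta^\alpha$ and $\|g_v'(t)\|\le C\delta^{\alpha-1}$. Define a function with values in a Euclidean space by

$$w(t)=\big(\mathbf 1_J(t)\,g_v'(t)\big)_{J\in\mathcal J,\,v\in\Lambda}.$$

The intervals are disjoint, so $\|w\|_\infty\le CT^{(1-d)/2}\delta^{\alpha-1}$.

*Summation.* Fix $N$, and let $\theta_k$ be the first coordinate of $y_k$. Its increments lie between $h/2$ and $2h$. For $J\in\mathcal J$, the indices with $\theta_k\in J$ form a block $l\le k<l+n$, with $n\le CT/h$. By (16), there is a $v\in\Lambda$ such that, throughout this block,

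$$y_k=(\theta_l+(k-l)h,\,v)+O(\delta),\qquad F'(x_k)=F'(x_l)+O(T^\alpha).$$

Also, $[\theta_l,\theta_l+nh]$ differs from $J$ by a set of measure $O(h)$. Formula (12) for the midpoint rule therefore gives

$$\sum_{k=l}^{l+n-1}Q(y_k)=h\int_J\kappa_1(N(t-\theta_l))\,g_v'(t)\,dt+O(T\delta^\alpha+h^2\delta^{\alpha-1}).$$

Whatever the shift $\theta_l$, the integral has norm at most

$$C\sum_{j\ne0}\frac1{|j|}\Big\|\int_Je^{2\pi ijNt}g_v'(t)\,dt\Big\|.$$

By the Cauchy–Schwarz inequality, the sum of these bounds over $J$ is at most $CT^{-1/2}S_w(N)$, however $v$ depends on $J$ and $N$.

At most $C(T+M^{-\alpha})/h$ steps belong to no block, and for them we use (16). Summing (17) over the others, we find

$$\|y_N-e\|\le C\Big[\frac{S_w(N)}{M\sqrt T}+M^{-\alpha}\big(T^\alpha+M^{-\alpha^2}\big)+\delta^\alpha+\frac{\delta^{\alpha-1}}{M^2T}\Big].$$

By Lemma 2.1 with $q=2$, the mean over $N$ of the first term is at most

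$$CM^{-3/2}T^{-d/2}\delta^{\alpha-1}=CM^{-\alpha-\frac12(1-d(1-\alpha))+\varepsilon(d/2+1-\alpha)}.$$

The last two terms equal $M^{-\alpha-\alpha\varepsilon}$ and $M^{-2\alpha+\varepsilon(2-\alpha)}$. Since $d(1-\alpha)<1$, every term is smaller than $M^{-\alpha}$ by a power of $M$ when $\varepsilon$ is small. □

**Proof of (b).** Here $d\ge2$. We first prescribe all $M$ runs, and then construct an operator that produces them. Runs with nearby $N$ will be synchronized, so that they can lie close together.

Put $\gamma=1-\alpha d/(d-1)>0$, and fix an integer

$$L>\max\{1/\varepsilon,\ 1/(\alpha\gamma),\ 1/(1-\alpha)\}.$$

Let $M=b^{(d-1)L}$, where the integer $b$ tends to infinity. Constants may depend on $\alpha,d,L$, but not on $b$. Put $\mu_i=M^{i/L-1}$, and let $m\ge1$ be the largest integer with $m/L<1-\alpha$. Then

$$\mu_m\ge M^{-\alpha-1/L},\qquad\mu_m\ln M=o(M^{-\alpha}),\qquad M^{1/L}\mu_m^\gamma\ln M=o(1).\tag{18}$$

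*The curves.* For $M<N\le2M$, write $N-M-1$ in base $b^{d-1}$, with digits $n_0,\dots,n_{L-1}$. Identify each digit with a point of $\{0,\dots,b-1\}^{d-1}$, and put

$$v_N=(1,\dots,1)+\sum_{i<L}(2b)^{i-L}n_i\in[1,2]^{d-1}.$$

If $j$ is the highest index at which the digits of $N$ and $N'$ differ, then

$$\frac{|N-N'|}M\le M^{1/L}\mu_j,\qquad\|v_N-v_{N'}\|\ge\tfrac12(2b)^{j-L}\ge c\mu_j^{1/(d-1)}.\tag{19}$$

Let $N_i\in(M,2M]$ be the integer obtained from $N$ by replacing $n_0,\dots,n_{i-1}$ with zero. Thus $N_0=N$ and $0\le N-N_i<M\mu_i$.

For $u\ge0$, define

$$\rho(u)=\min\{M^{4u-3},\mu_m\},\qquad\psi_N(u)=(u,\rho(u)v_N).$$

Put $\tau_i=\frac12+\frac i{4L}$, so that $\rho(\tau_i)=\mu_i$ for $0\le i\le m$. The *level* of $u$ is the largest $i\le m$ with $\tau_i\le u$, and is $0$ if $u<1/2$. At level $i$,

$$\rho(u)\le M^{1/L}\mu_i,\qquad\text{and}\qquad\mu_i\le\rho(u)\ \text{ if }u\ge\tfrac12.\tag{20}$$

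*The runs.* For each $N$, define a sequence $0=u_0<u_1<\cdots$ as follows.

1. Take steps of length $1/N$ up to the first point $u_*\ge1/2$.
2. Go from $u_*$ to $\tau_1$ in $\lceil N(\tau_1-u_*)\rceil$ equal steps.
3. For $1\le i<m$, go from $\tau_i$ to $\tau_{i+1}$ in $\lceil N_i/(4L)\rceil$ equal steps.
4. Beyond $\tau_m$, take steps of length $1/N_m$.

The steps at level $i$ depend only on $N_i$. For large $b$, (20) shows that each step $\Delta=u_{k+1}-u_k$ satisfies

$$\frac1{3M}\le\Delta\le\frac1M,\qquad|N\Delta-1|\le C\rho(u_k).\tag{21}$$

Run $N$ consists of the points $x_0=0$, $z_0=e/(2N)$ and

$$x_k=\psi_N(u_k),\qquad z_k=\psi_N\big(\tfrac12(u_k+u_{k+1})\big),\qquad k\ge1.$$

By (21), $u_N=1+O(\mu_m)>\tau_m$. Therefore

$$\|x_N-e\|\ge\mu_m\ge M^{-\alpha-\varepsilon}.\tag{22}$$

Let $\mathcal P$ consist of $e$ and of the points $x_k,z_k$, $0\le k<N$, of all runs. Put $V(e)=0$ and

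$$V(x_k)=2N(z_k-x_k)-e,\qquad V(z_k)=N(x_{k+1}-x_k)-e.$$

Note that $V(0)=0$. The distance estimates below show that the listed points are distinct, apart from the common starting point, so $V$ is well defined. If $f=e+V$ on $\mathcal P$, then (4) reproduces these runs.

At a listed point $z=\psi_N(u)$ belonging to a step of length $\Delta$,

$$V(z)=N(\Delta,\omega v_N)-e,\qquad0\le\omega\le C\rho(u)\frac{\ln M}M.\tag{23}$$

Here $\omega$ depends only on $u$ and the endpoints of the step. In particular, $\|V(z)\|\le C\rho(u)\ln M$.

*Compatibility.* We claim that, uniformly as $b\to\infty$, any two different listed points $z,z'$ satisfy one of the following:

(A) $\|V(z)\|=o(\|z-z'\|^\alpha)$;

(B) $z$ and $z'$ have the same first coordinate, and $\|V(z)-V(z')\|=o(\|z-z'\|^\alpha)$.

For $z=0$ and $z=e$, (A) is trivial. For $z=e/(2N)$, we have $\|V(z)\|\le CM^{-2}$, and the first coordinate of every other listed point differs from $1/(2N)$ by at least $1/(8M^2)$. So (A) holds again.

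It remains to consider $z=\psi_N(u)$. Let $i$ be the level of $u$, and write $\rho=\rho(u)$. There are three cases.

First, if $\|z-z'\|\ge1/(6M)$, then (A) follows from (18) and $\|V(z)\|\le C\rho\ln M$.

Second, suppose that $z'$ lies on the axis $\mathbb Re$, or on a curve $\psi_{N'}$ with $N'_i\ne N_i$. On the axis, $\|z-z'\|\ge\rho$. On such a curve, $\|z-z'\|\ge\frac12\rho\|v_N-v_{N'}\|$, because the function $\rho(\cdot)$ has Lipschitz constant $o(1)$. In both situations, (19) and (20) give

$$\|z-z'\|^\alpha\ge c\big(\rho\mu_i^{1/(d-1)}\big)^\alpha\ge c\rho^{1-\gamma}M^{-1/L}.$$

Hence $\|V(z)\|/\|z-z'\|^\alpha\le CM^{1/L}\rho^\gamma\ln M=o(1)$, which is (A).

Third, suppose that $z'$ lies on $\psi_{N'}$ with $N'_i=N_i$, and that $\|z-z'\|<1/(6M)$. The two sequences have the same steps at level $i$, and consecutive points of a run are at least $1/(6M)$ apart in the first coordinate. So $z'=\psi_{N'}(u)$, with the same $\Delta$ and $\omega$ in (23). Thus $N'\ne N$, the index $j$ in (19) is less than $i$, and $\mu_j\le\rho$. By (19) and (23),

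$$\|V(z)-V(z')\|\le CM^{1/L}\mu_j+C\|z-z'\|\ln M,\qquad\|z-z'\|^\alpha\ge c\mu_j^{1-\gamma}.$$

Now (18) and $\|z-z'\|<1/M$ give (B). This proves the claim.

*The operator.* At each $z\in\mathcal P$, prescribe

$$G(z)=0,\qquad G'(z)y=\frac{y\cdot e}{1+V(z)\cdot e}\,V(z).$$

Since $V=o(1)$, the claim gives, for $z,z'\in\mathcal P$,

$$\|G'(z)-G'(z')\|\le\lambda\|z-z'\|^\alpha,\qquad\|G(z')-G(z)-G'(z)(z'-z)\|\le\lambda\|z-z'\|^{1+\alpha},$$

and $\|G'(z)\|\le\lambda$, with $\lambda=o(1)$. Under these conditions, Whitney's theorem [22, Ch. VI] provides a $C^1$ extension $G:\mathbb R^d\to\mathbb R^d$ whose derivative is $\alpha$-Hölder with constant $C\lambda$, where $C$ does not depend on $\mathcal P$.

For large $b$, the map $F(x)=x-e-G(x)$ belongs to $\mathcal F_\alpha$, and its zero is $x^*=e$. On $\mathcal P$ we have $F'(z)(e+V(z))=e$, that is, $f=e+V$. So (4) follows the prescribed runs, and (22) proves (b). □

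We leave open the case $\alpha=1-1/d$ and the best value of $\varepsilon_0$.

## 4. Examples

The following operators show that the results of Section 2 are sharp. Take a unit vector $e\in X$ and a functional $e^*$ with $\|e^*\|=e^*(e)=1$. Let $g:\mathbb R\to\ker e^*$ be $1/4$-Lipschitz with $g(0)=0$, and define

$$F(x)=x-e-\int_0^{e^*(x)}g(t)\,dt,\qquad x_0=0.$$

Conditions (c₁)–(c₃) hold on $X$ with $\beta=\eta=1$ and $a_0=K=1/4$. Other values of $a_0$ are obtained by scaling $g$. Here $f(x)=e+g(e^*(x))$, so

$$x^*-\bar x_N=\int_0^1g(t)\,dt-\frac1N\sum_{k<N}g\Big(\frac{k+1/2}N\Big).$$

In particular,

$$g(t)=\sum_{n\ge1}\frac{1-\cos2\pi nt}{2\pi n}\,w_n\quad\text{gives}\quad x^*-\bar x_N=\sum_{j\ge1}\frac{(-1)^jw_{jN}}{2\pi jN}.\tag{24}$$

**Example 4.1.** Let $X=\mathbb R^2$, so that $g$ is scalar. For $g(t)=t/4$, continuation by Euler's rule has error $1/(8N)$ for every $N$. Thus subdivided Newton steps gain no order from averaging.

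Next, take $w_n=1/(8i^2)$ if $n=3^i$, $i\ge1$, and $w_n=0$ otherwise. For $N=3^i$, the nonzero terms in (24) have the same sign, so

$$\|\bar x_N-x^*\|\ge\frac c{N\ln^2N}.$$

Hence exceptional values of $N$ occur even for a single operator in the plane.

**Example 4.2.** Bakhvalov [3] proved the following; see also [20]. Every randomized algorithm, adaptive or not, that approximates $\int_0^1g$ from at most $n$ values has expected error at least $cn^{-s-1/2}$ for some $g$ in the unit ball of the Hölder class of smoothness $s$.

For the operators above in $\mathbb R^2$, each value of $f$ or $F'$ reveals one value of $g$, and $x^*$ determines $\int_0^1g$. So no randomized algorithm using $O(M)$ values of $f$ improves the order $s+1/2$ of Theorem 2.3 in the worst case. Likewise, none using $F(x_0)$ and $O(M)$ values of $F'$ improves the order $3/2$ in (14).

**Example 4.3.** Let $X$ be $\ell^r$ or $L^r[0,1]$. Choose disjointly supported unit vectors $e,e_1,e_2,\dots$, and choose $e^*$ to vanish on the $e_n$.

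For $2\le r\le\infty$, put $w_n=e_n/(4M^{1/r})$ if $M<n\le2M$, and $w_n=0$ otherwise. Then $g$ is $1/4$-Lipschitz, and (24) gives

$$\|\bar x_N-x^*\|=\frac{M^{-1/r}}{8\pi N},\qquad M<N\le2M.$$

For $1\le r\le2$, divide $[0,1]$ into $n=16M$ equal intervals $U_i$. Put $g'=e_i/4$ on $U_i$, and $g'=0$ outside $[0,1]$. Integration by parts, as in (12), gives

$$x^*-\bar x_N=\frac1{4N}\sum_{i=1}^n\lambda_ie_i,\qquad\lambda_i=\int_{U_i}\kappa_1(Nt)\,dt.$$

For the midpoint rule, $\kappa_1(\theta)$ equals $-\theta$ on $(0,1/2)$ and $1-\theta$ on $(1/2,1)$. Hence $|\kappa_1(Nt)|$ is at most $1/2$ and has integral $1/4$, and $\kappa_1(Nt)$ changes sign in at most $2N$ of the intervals. Thus

$$\sum|\lambda_i|\ge\frac14-\frac Nn\ge\frac18,\qquad\|\bar x_N-x^*\|\ge\frac{(16M)^{1/r-1}}{32N},\qquad M<N\le2M.$$

Finally, let $X$ be any space that contains $\ell_1^n$ uniformly, for instance $C[0,1]$. Take $2n$ vectors satisfying (5), group them in pairs, and choose a unit vector of $\ker e^*$ in the span of each pair. The $n$ resulting vectors still satisfy (5). With them, the last construction gives $\|\bar x_N-x^*\|\ge1/(64N)$ for all $M<N\le2M$.

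The bound $O(\eta/N)$ holds in every Banach space, by Lemma 2.2 and the proof of Theorem 2.4. Combining it with Theorem 2.4, Bourgain's theorem and Example 4.3, we obtain the following.

**Corollary 4.4.** *Fix $a_0\in(0,1/2)$ and a Banach space $X$. Consider the estimate*

$$\frac1M\sum_{N=M+1}^{2M}\|\bar x_N-x^*\|\le C\eta M^{-\vartheta}\qquad(M\ge M_0),$$

*required uniformly over all $F$ satisfying* (c₁)–(c₃) *with $K\beta\eta=a_0$ and $B(x_0,1/(K\beta))\subseteq\Omega$. It holds for some $\vartheta>1$ if and only if $X$ does not contain $\ell_1^n$ uniformly. For $X=\ell^r$ or $L^r[0,1]$, $1\le r\le\infty$, it holds if and only if $\vartheta\le1+\min\{1/r,1-1/r\}$.*
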